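\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}

\title{Near-Shortest Paths under Unknown Low-Rank Costs:\\ Logarithmically Many Samples per Instance after Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Many shortest-path instances on one network often have to be solved from simulated edge costs. Suppose that the costs of the $d$ edges are positive and lie in an unknown $k$-dimensional subspace, and that a sample of an edge is unbiased, with standard deviation at most its mean. We give a one-time training stage that takes $d\,\eps^{-2}\poly(k,\log d,1/\delta)$ samples in expectation. After it, $O(k(\eps^{-2}+\log k)\log(d/\delta))$ adaptive samples of a fresh instance from the same distribution give a path within a factor $1+\eps$ of the shortest, with probability $1-\delta$. No incoherence, eigengap, margin or bound on the ratio of costs is needed. For samples within a factor two of their mean, confidence $3/4$, small $\eps$, $k\ge3$ and $d\ge k^2$, we determine the optimal worst-case number of samples per instance: it is $\Theta(k\log d+k\min\{k,\log d\}/\eps^2)$. An allocation fixed in advance can need $\Omega(d/\eps^2)$ samples already for $k=3$. The main step is a completion theorem that recovers \emph{every} entry of most rows of a positive low-rank matrix, to small relative error, from a near-linear number of approximate entries. The work per instance is polynomial. The near-linear training bound counts samples only, and that stage uses exhaustive search.
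\end{abstract}

\section{Introduction}

A planner who routes traffic by simulation solves the same network problem under many scenarios. Every scenario has its own edge costs, and every estimate of an edge cost takes simulation runs. A few common factors drive these costs, so most of the runs ought to be redundant. Aldridge-Krawciw and Aldridge \cite{aa} ask how much sampling such structure can save, and when the saving ends. They replicate all edges equally and project the averages onto a principal subspace. For a known rank-$k$ signal on $d$ edges this reduces squared error by a factor of at least $d/(\mu k)$, where $\mu$ measures coherence. Their experiments, however, have multiplicative noise and report percentage regret, and there the projection can do worse than the raw average. This paper answers their question for that kind of noise and that loss, over all methods of sampling. Structure reduces the effort per instance from linear to logarithmic in $d$, even when the subspace has to be learned.

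\subsection{Problem}

An instance is a vector $c\in\R^d_{>0}$ of edge costs, and $\mathcal Z\subseteq\{0,1\}^d$ is the set of feasible paths. A method requests samples of single edges and may choose each edge after seeing the earlier samples. It then returns a path $\hat z$, whose \emph{relative regret} is
\[
\frac{c^\top\hat z}{\min_{z\in\mathcal Z}c^\top z}-1 .
\]
The budget is the total number of samples. In particular, $m$ replications of the whole network count as $md$ samples.

Two features make the problem hard. First, the cheap edges decide the path, and they may be cheap because large factors cancel. The costs $c_j=(j-\theta)^2+\gamma$ span three dimensions as $\theta$ and $\gamma$ vary. Yet for integer $\theta$ and tiny $\gamma$, the cheapest cost is visible through relative noise on only one edge, and this edge changes with the instance. Second, a single badly estimated edge can ruin the decision. Accuracy on $99\%$ of the edges of each instance therefore gives no bound on regret.

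\subsection{Results}

Throughout, samples are unbiased with standard deviation at most the mean. Items 1--4 assume that the cost vectors lie in, or close enough to, a subspace of dimension $k$.

\begin{enumerate}
\item \textbf{Known subspace (Thm.~\ref{thm:known}).} With $O(k(\eps^{-2}+\log k)\log(d/\delta))$ samples, all $d$ costs are estimated to relative error $\eps$ with probability $1-\delta$.
\item \textbf{Whole-row completion (Thm.~\ref{thm:rows}).} Suppose that the entries of a positive $n\times d$ matrix of rank $k$ can be read with adversarial relative error $\eta\le1/(50k^2)$. In expectation, $(n+d)\poly(k,\log nd,1/\delta)$ adaptive reads give all entries of all but $\delta n$ rows to relative error $O(k^2\eta)$.
\item \textbf{Unknown subspace (Thm.~\ref{thm:learned}).} This is the main result. After $d\,\eps^{-2}\poly(k,\log d,1/\delta)$ expected training samples, a fresh instance from the training distribution needs the same order of samples as in item 1. Items 2 and 3 do not bound running time by a polynomial.
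\item \textbf{Optimal effort (Cor.~\ref{cor:opt}).} For samples within a factor two of the mean, $\delta=1/4$, small $\eps$, $k\ge3$ and $d\ge k^2$, the worst-case effort per instance is $\Theta(k\log d+k\min\{k,\log d\}/\eps^2)$.
\item \textbf{Where the saving ends (Thm.~\ref{thm:lower}).} In the worst case, a linear number of samples is needed if the allocation is fixed in advance, or if costs may deviate from the subspace by a relative amount $16\eps\sqrt{\log d/k}$.
\end{enumerate}

\subsection{Related work}

\paragraph{Decisions from noisy costs.} The regret bound of \cite{aa} needs a gap between the best two paths, and its learning theorem needs homoscedastic noise and depends on a condition number. Predict-then-optimize methods \cite{eg,hkm} use observed features, which we do not have. Data pooling across problems is studied in \cite{gk}, minimax additive regret for one linear problem in \cite{yy}, and adaptive edge sampling with confidence bounds in \cite{mpw}.

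\paragraph{Experimental design.} For a known subspace and \emph{additive} error, the Kiefer--Wolfowitz theorem \cite{kw} gives a good design that does not depend on the instance \cite{slm,lsw}. Converting such a bound to relative error brings in the ratio of the largest cost to the smallest. Theorem~\ref{thm:lower}(b) shows that no fixed design gives our guarantee. The $\sqrt k$ amplification of model error, and the construction in Theorem~\ref{thm:lower}(c), come from \cite{du,lsw}.

\paragraph{Inference from few queries.} The closest precursor of Theorem~\ref{thm:known} is the work on inference dimension and point location \cite{klmz,klm,hklm}. It finds the signs of $d$ known linear forms with $\poly(k)\log d$ exact queries, by repeating or boosting a learner that may abstain. We use the same plan with noisy values, together with Clarkson's reweighting \cite{clarkson} and the leave-one-out leverage argument of \cite{cohen}. In all these works the linear forms are known.

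\paragraph{Matrix completion.} Adaptive sampling removes incoherence on one side of the matrix \cite{ks}. Without incoherence, one can complete most rows and columns \cite{kelner} or a selected set of entries \cite{hazan}. Under noise these guarantees are additive. Entrywise bounds for multiplicative noise are developed in \cite{kt}, chiefly for rank one. Counting sign patterns as in \cite{saj} gives relative accuracy on all but a fraction $\alpha$ of the entries from $O(k(n+d)\log(nd)/\alpha)$ reads. To make most rows free of errors by that bound one needs $\alpha<1/d$, which means reading the whole matrix. To our knowledge, Theorem~\ref{thm:rows} is the first near-linear bound for relative accuracy on whole rows. Its proof uses maximal-volume bases \cite{gt}, the sampling lemma of \cite{gw}, and the idea of a short fingerprint from the graph container method \cite{kwin}.

\section{Model}
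\label{sec:model}

\paragraph{Instances and noise.} Samples of edge $j$ are independent draws from an unknown law with mean $c_j>0$ and variance at most $c_j^2$. The law may depend on the edge and on the instance. Any known bound on the coefficient of variation reduces to this case by averaging. The noise is \emph{bounded} if every sample lies in $[c_j/2,2c_j]$. Put $\kappa=1$ for bounded noise and $\kappa=\log(3k)$ in general. In training, instances are drawn independently from an unknown law $P$, and a method may return to any of them for more samples. Graphs may have parallel edges.

\paragraph{Relative error.} Write $u\approx_\eta v$ if $u,v>0$ and $|\log(u/v)|\le\eta$. For vectors and matrices this is required in every entry. A vector $c$ is \emph{$\eta$-close} to a subspace $V$ if $c\approx_\eta v$ for some $v\in V$. We assume $d\ge2$, $1\le k\le d$ and $\eps,\delta\in(0,1/4]$, and these parameters are known. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Define
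\[
m^\ast=k\kappa\log\frac d\delta+\frac k{\eps^2}\min\Big\{\log\frac d\delta,\ k\log\frac1\delta\Big\}.
\]

\paragraph{Benchmark model.} In the experiments of \cite{aa}, each cost is the $\deg$-th power of an affine function of $p$ Gaussian features, and samples are multiplied by uniform factors in $[0.5,1.5]$. For even $\deg$ the costs are positive almost surely. The model then fits ours with bounded noise, $\eta=0$ and $k\le\binom{p+\deg}{p}$.

\section{Results}
\label{sec:results}

\subsection{From relative error to regret}

\begin{lemma}
\label{lem:regret}
If $\hat c\approx_\eps c$, then every minimizer of $\hat c^\top z$ over $\mathcal Z$ has relative regret at most $e^{2\eps}-1\le3\eps$.
\end{lemma}

Our estimators do not use $\mathcal Z$. One estimate therefore serves all source--sink pairs at once, as well as spanning trees, matchings and tours.

\subsection{A known subspace}

\begin{theorem}[Relative-error design]
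\label{thm:known}
There is an absolute constant $a_0\in(0,1)$ with the following property. Let $V\subseteq\R^d$ be a known subspace of dimension at most $k$, and let $c$ be $\eta$-close to $V$ with $\eta\le a_0\eps/\sqrt k$. An adaptive algorithm takes $O(m^\ast)$ samples and returns $\hat c\approx_\eps c$ with probability at least $1-\delta$.
\end{theorem}

The algorithm samples $O(k)$ edges and predicts every other edge, with an error bar. For most edges the bar is small relative to the prediction. It then shifts its sampling weight toward the remaining edges and repeats.

\subsection{Recovering whole rows}

Let rows be instances and columns be edges. In the next theorem neither factor of the matrix is known, and the errors need not be random.

\begin{theorem}[Whole-row completion]
\label{thm:rows}
Let $Y$ be an $n\times d$ matrix with $Y\approx_\eta A$ for some $A$ of rank at most $k$, where $0<\eta\le1/(50k^2)$. Put $\Lambda=\log(nd/\delta)$. Given $k,\eta,\delta$, a randomized adaptive algorithm reads
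\[
O\Big(\frac{nk^3\Lambda^3}{\delta}+\frac{dk^4\Lambda^4}{\delta^2}\Big)
\]
entries of $Y$ in expectation and returns a matrix $\hat Y$. The expected number of rows $i$ in which $\hat Y_{ij}\approx_{50k^2\eta}Y_{ij}$ fails for some $j$ is at most $\delta n$.
\end{theorem}

Exceptional rows cannot be avoided, since the all-ones matrix with one altered entry has rank two. Adaptivity cannot be avoided either. Take $A_{ij}=(j-\theta_i)^2+\gamma_i$ with $\theta_i$ uniform on $\{1,\dots,d\}$, $\gamma_i$ uniform on $\{\gamma,100\gamma\}$, and $\gamma$ tiny. Then $Y_{ij}$ may equal $(j-\theta_i)^2$ for all $j\ne\theta_i$. Only the entry $(i,\theta_i)$ reveals $\gamma_i$, so a fixed pattern needs $\Omega(nd)$ reads.

The algorithm first fits a low-rank matrix $M$ that is accurate on most unresolved entries. Locating its few errors one at a time would be too expensive. The next lemma shows instead that a short list of large sets contains one that avoids the serious errors in most rows. A \emph{block} is a set of entries in one column.

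\begin{lemma}[Containers]
\label{lem:cont}
Fix a positive $n\times d$ matrix $M$, $q$ disjoint blocks, and integers $r,\ell\ge1$. Let $I$ be a set of rows, and let $\cQ$ be a collection of these blocks, each meeting at least $r$ rows of $I$. There is a nonempty family $\cF$ of subsets of $\bigcup\cQ$, determined by $M,I,\cQ,r,\ell$, with the following properties.
\begin{enumerate}
\item[(a)] $\log|\cF|=O(r^2|I|\log(2nqr))$, and every member of $\cF$ omits at most $r\ell$ entries of $\bigcup\cQ$ in each row.
\item[(b)] Fix $\gamma>0$ and a matrix $D$ of rank at most $r$. Let $I$ contain each row independently with probability $p$. Let $\cQ$, which may depend on $I$, be such that $|D_{ij}|\le\gamma M_{ij}$ for all $(i,j)\in\bigcup\cQ$ with $i\in I$. Then some $\sigma\in\cF$ satisfies $|D_{ij}|\le2r^2\gamma M_{ij}$ on all its entries outside a set of $R$ rows, where $\E R\le qr/(p\ell)$.
\end{enumerate}
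\end{lemma}

We apply the lemma to $D=A-M$. What matters is that $\log|\cF|$ is proportional to $|I|$ and only logarithmic in $n$ and $d$. A good member can therefore be selected by inspecting few rows. As the unresolved set thins out, more rows are needed, but each is cheaper to inspect, and the two effects cancel.

\subsection{Learning the subspace}

\begin{theorem}[Main theorem]
\label{thm:learned}
Let $P$ be any law on cost vectors that are $\eta$-close to one unknown subspace of dimension at most $k$, with $\eta\le a_0\eps/(204k^{5/2})$. There is a training procedure that takes
\[
O\Big(\frac{d\,k^{10}\log^5(d/\delta)}{\eps^2\delta^3}\Big)
\]
samples in expectation and returns a subspace $\hat V$. On a fresh $c\sim P$, the algorithm of Theorem~\ref{thm:known} run with $\hat V$ takes $O(m^\ast)$ samples and returns $\hat c\approx_\eps c$ with probability at least $1-\delta$. The probability is over the training, the instance and the sampling. On this event the relative regret is at most $3\eps$ for every $\mathcal Z$.
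\end{theorem}

For fixed $k,\eps,\delta$, all of training costs as much as $O(\log^5d)$ replications of a single instance. The theorem also covers any fixed batch of $N$ such instances, by taking $P$ uniform on the batch. The total is then $O(Nm^\ast)$ plus the training cost, and the expected fraction of failures is at most $\delta$.

\subsection{Where the saving ends}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\eps\le1/80$. In each case below there are an acyclic graph with at most $d$ edges, a known law $P$, a known subspace $V$ of dimension at most $k$, and bounded noise, for which a method that takes at most $m$ samples and has relative regret at most $\eps$ with probability $3/4$ must satisfy the stated bound.
\begin{enumerate}
\item[(a)] If $k\ge3$ and $d\ge k^2$, then $m=\Omega(k\log d+k\min\{k,\log d\}/\eps^2)$, with $P$ supported in $V$.
\item[(b)] If $k=3$ and the allocation of samples is chosen before any sample of the instance is seen, then $m=\Omega(d/\eps^2)$, with $P$ supported in $V$.
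\item[(c)] If $k\ge2$, then $m=\Omega(d)$, with $P$ supported on vectors that are $16\eps\sqrt{\log d/k}$-close to $V$.
\end{enumerate}
If $P$ and $V$ are unknown, training and the fresh instance together need $\Omega(d)$ expected samples in the worst case, even for $k=1$.
\end{theorem}

Combining part (a) with Theorem~\ref{thm:learned} at accuracy $\eps/3$ gives the exact order.

\begin{corollary}[Optimal effort]
\label{cor:opt}
Assume bounded noise, costs in a subspace of dimension at most $k$, $k\ge3$, $d\ge k^2$ and $\eps\le1/80$. In the worst case, the number of samples per instance needed for relative regret $\eps$ with probability $3/4$ is
\[
\Theta\Big(k\log d+\frac{k\min\{k,\log d\}}{\eps^2}\Big).
\]
This holds whether the subspace is known or is learned as in Theorem~\ref{thm:learned}.
\end{corollary}

Part (b) of Theorem~\ref{thm:lower} applies to every denoiser of equally replicated data, including the projection of \cite{aa}. The logarithmic effort is possible only if each instance guides its own sampling.

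\section{Computation}
\label{sec:comp}

The algorithm of Theorem~\ref{thm:known} solves weighted least-squares problems and one approximate design problem, so it takes polynomially many arithmetic operations. This is all the work that a fresh instance needs before its shortest path is computed. The training procedure of Theorem~\ref{thm:learned} searches over low-rank matrices, containers and subspaces. Enumerating sign patterns makes these searches finite, but exponential. At fixed rank, more training samples buy polynomial time.

\begin{proposition}[Polynomial time at fixed rank]
\label{prop:poly}
Let $P$ be as in Theorem~\ref{thm:learned}, under the weaker condition $\eta\le a_0\eps/(3\sqrt k)$. After $(d/\delta)^{O(k)}\eps^{-2}$ training samples, $O(k(\kappa+\eps^{-2})\log(d/\delta))$ samples of a fresh instance give $\hat c\approx_\eps c$ with probability at least $1-\delta$. For fixed $k$, both stages take a number of real arithmetic operations polynomial in $d$, $1/\eps$ and $1/\delta$.
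\end{proposition}

\section{Discussion and Limitations}

The results concern settings where samples are the expensive resource and single edges can be simulated on demand. We do not know whether near-linear training is possible in polynomial time. The powers of $k$ and $1/\delta$ in the training bound are not optimized, and the constants promise no saving on a network as small as the $40$-edge grid of \cite{aa}. Near-linear training tolerates model error of order $\eps/k^{5/2}$. Proposition~\ref{prop:poly} tolerates order $\eps/\sqrt k$, which is within $O(\sqrt{\log d})$ of the limit in Theorem~\ref{thm:lower}(c). For unbounded noise, the upper and lower bounds on the term $k\log d$ differ by a factor $\log k$. We report no experiments.

\section{Conclusions}

For positive low-rank costs with noise proportional to the mean, we reach three conclusions about the sampling needed for a near-shortest path.

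\begin{enumerate}
\item The effort per instance is logarithmic in the number of edges, with no incoherence, margin or bound on the range of costs. For bounded noise, Corollary~\ref{cor:opt} gives its exact order when $k\ge3$ and $d\ge k^2$.
\item Not knowing the subspace adds a one-time number of samples that is nearly linear in $d$ for fixed $k,\eps,\delta$ (Theorem~\ref{thm:learned}).
\item In the worst case the saving requires adaptive sampling and a model error of at most about $\eps\sqrt{\log d/k}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\appendix

\section{Proofs}

We use five standard facts.
\begin{enumerate}
\item[(F1)] \emph{Median of means.} For $\eta\le1$ and $\alpha\le1/2$, $O(\eta^{-2}\log(1/\alpha))$ samples of edge $j$ give an estimate $y\approx_\eta c_j$ with probability at least $1-\alpha$.
\item[(F2)] \emph{Sign patterns} \cite[Sec.~6.2]{mat}. Any $N\ge1$ real polynomials of degree at most $g\ge1$ in $\nu$ variables realize at most $(50gN)^\nu$ sign vectors in $\{-,0,+\}^N$.
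\item[(F3)] \emph{Maximal volume.} In a finite family spanning $\R^r$, choose $r$ vectors with the largest absolute determinant. By Cramer's rule, every member is a combination of them with coefficients in $[-1,1]$.
\item[(F4)] \emph{Optimal design} \cite{kw,todd}. If $g_1,\dots,g_d$ span $\R^k$, polynomially many operations give a probability vector $\rho$ with $O(k^2)$ nonzero entries such that $G=\sum_j\rho_jg_jg_j^\top$ satisfies $g_j^\top G^{-1}g_j\le2k$ for all $j$.
\item[(F5)] \emph{Vapnik--Chervonenkis inequality} \cite[Ch.~3]{dl}. If a class of sets cuts out at most $S$ subsets of any $n$ points, the empirical law $P_n$ of $n$ independent draws satisfies $\E\sup_H|P_n(H)-P(H)|=O(\sqrt{\log(2S)/n})$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\hat z$ minimize $\hat c^\top z$. For every $z\in\mathcal Z$, nonnegativity gives $c^\top\hat z\le e^\eps\hat c^\top\hat z\le e^\eps\hat c^\top z\le e^{2\eps}c^\top z$.
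\end{proof}

\begin{lemma}
\label{lem:loo}
Among vectors $g_0,\dots,g_s\in\R^k$, all but at most $2k$ can be written as $g_i=\sum_{l\ne i}\mu_lg_l$ with $\|\mu\|_2\le1$.
\end{lemma}

\begin{proof}
Let $H$ be the orthogonal projector onto the column space of the matrix with rows $g_i$. Then $g_i=\sum_lH_{il}g_l$ and $\sum_lH_{il}^2=H_{ii}$. If $H_{ii}\le1/2$, the choice $\mu_l=H_{il}/(1-H_{ii})$ has $\|\mu\|_2^2=H_{ii}/(1-H_{ii})\le1$. The trace of $H$ is at most $k$, so at most $2k$ diagonal entries exceed $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We may assume $\dim V=k$. Choose $b_1,\dots,b_d\in\R^k$ with $V=\{(b_j^\top x)_j:x\in\R^k\}$, and fix $x$ such that $v_j:=b_j^\top x\approx_\eta c_j$. Note that $|c_j-v_j|\le2\eta c_j$. We give two procedures. The cheaper of the two takes $O(m^\ast)$ samples.

\emph{First procedure.} Put $s=200k$, $\theta=\eps/16$, $m=\lceil(40/\theta)^2\rceil$ and $T=\lceil8\log(2d/\delta)\rceil$. Give every edge weight one and perform $T$ rounds as follows.

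Draw $j_1,\dots,j_s$ independently from the distribution $\pi$ proportional to the weights. With $O(\kappa)$ samples each, obtain pilot values $w_1,\dots,w_s$ such that, with probability at least $0.99$, $c_{j_l}/2\le w_l\le2c_{j_l}$ for all $l$. One sample suffices for bounded noise, and (F1) applies otherwise. Let $\bar y_l$ be the mean of $m$ new samples of edge $j_l$. For each edge $j$, find $\lambda$ attaining
\[
u_j=\min\Big\{\Big(\sum_l\lambda_l^2w_l^2\Big)^{1/2}:\ \sum_l\lambda_lb_{j_l}=b_j\Big\},
\qquad\text{and set}\quad\tilde c_j=\sum_l\lambda_l\bar y_l .
\]
If there is no feasible $\lambda$, set $u_j=\infty$ and $\tilde c_j=0$. Call the round \emph{confident} for $j$ if $\tilde c_j\ge u_j/4$, and in that case halve the weight of $j$. After the last round, let $\hat c_j$ be the median of the $T$ values $\tilde c_j$.

For the analysis, call a round \emph{accurate} for $j$ if $|\tilde c_j-v_j|\le\theta u_j$. Condition on the draws and on correct pilot values, and suppose $u_j<\infty$. Then $\tilde c_j$ has variance at most $4u_j^2/m$, and
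\[
|\E\tilde c_j-v_j|\le2\eta\sum_l|\lambda_l|c_{j_l}\le4\eta\sqrt s\,u_j\le\theta u_j/2
\]
if $a_0$ is small enough. By Chebyshev's inequality the round is inaccurate for $j$ with probability at most $0.01$. Including pilot failure, this probability is at most $0.02$ given the earlier rounds. If a round is both confident and accurate, then $|\tilde c_j-v_j|\le\eps\tilde c_j/4$, and hence $\tilde c_j\approx_\eps c_j$.

Now draw one more edge $j\sim\pi$. The vectors $b_j/c_j,\,b_{j_1}/c_{j_1},\dots,b_{j_s}/c_{j_s}$ are exchangeable. By Lemma~\ref{lem:loo}, with probability at least $0.99$ the first is a combination of the others with $\|\mu\|_2\le1$. With correct pilot values, $\lambda_l=\mu_lc_j/c_{j_l}$ then shows $u_j\le2c_j$. If the round is also accurate, $\tilde c_j\ge(e^{-\eta}/2-\theta)u_j\ge u_j/4$. So the expected $\pi$-mass of edges for which the round is not confident is at most $0.03$.

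It follows that the expected final total weight is at most $d\,(0.515)^T$. By Markov's inequality, some edge has at most $3T/4$ confident rounds with probability at most $d\,(0.515\cdot2^{3/4})^T\le d\,(0.87)^T$. The number $N_j$ of inaccurate rounds for $j$ satisfies $\E2^{N_j}\le1.02^T$, so $\Pr(N_j\ge T/4)\le(0.87)^T$. Outside an event of probability $2d\,(0.87)^T\le\delta$, every edge has more than $T/2$ rounds that are confident and accurate. Then $\hat c\approx_\eps c$. The procedure takes $O(k(\kappa+\eps^{-2})\log(d/\delta))$ samples.

\emph{Second procedure.} Run the first with accuracy $1/4$ and failure probability $\delta/2$, and condition on its output satisfying $w\approx_{1/4}c$. Apply (F4) to $g_j=b_j/w_j$. Let $\bar y_j$ be the mean of $\lceil N\rho_j\rceil$ new samples of edge $j$, and put $\hat x=G^{-1}\sum_j\rho_jg_j\bar y_j/w_j$. Then
\[
\hat x-x=G^{-1}\sum_j\rho_jg_j\frac{c_j-v_j}{w_j}+G^{-1}\sum_j\rho_jg_j\frac{\bar y_j-c_j}{w_j}.
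\]
Write $\|z\|_G^2=z^\top Gz$. Least squares is an orthogonal projection in $L^2(\rho)$, so the first term has $G$-norm at most $\max_j|c_j-v_j|/w_j\le4\eta$. The second has expected squared $G$-norm at most $(2/N)\sum_j\rho_jg_j^\top G^{-1}g_j=2k/N$. With probability at least $0.9$, therefore,
\[
|b_j^\top\hat x-v_j|\le w_j\sqrt{2k}\,\big(4\eta+\sqrt{20k/N}\big)\quad\text{for all }j.
\]
The right side is at most $\eps v_j/4$ for small $a_0$ and a suitable $N=O(k^2/\eps^2)$. The coordinatewise median of $O(\log(1/\delta))$ repetitions has this accuracy with probability at least $1-\delta/2$. The total number of samples is $O(k\kappa\log(d/\delta)+k^2\eps^{-2}\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
A \emph{fingerprint} is a tuple $\xi=(\xi_i)_{i\in I}$ of vectors in $\R^r$, any $r$ of which are linearly independent. We build a set $\sigma(\xi)$ in two steps, breaking all ties by a fixed order.

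First, for each block $Q\in\cQ$, in column $j$, choose among the rows of $I$ that meet $Q$ the $r$ rows $i_1,\dots,i_r$ for which the vectors $\xi_{i_l}/M_{i_lj}$ have the largest absolute determinant. Let $f_{Q1},\dots,f_{Qr}$ be the dual basis, so that
\begin{equation}
z=\sum_{l=1}^r(f_{Ql}^\top z)\,\frac{\xi_{i_l}}{M_{i_lj}}\qquad\text{for all }z\in\R^r.
\label{eq:dual}
\end{equation}
Attach to each entry $(i,j)\in Q$ the $r$ vectors $f_{Ql}/M_{ij}$.

Second, treat each row separately, starting from its entries in $\bigcup\cQ$. Among the vectors attached to the remaining entries, choose $r$ with the largest absolute determinant, and delete the at most $r$ entries that carry them. Do this $\ell$ times, or until no entry remains. Let $\sigma(\xi)$ be the set of surviving entries, and let $\cF$ consist of all sets $\sigma(\xi)$.

\emph{(a)} At most $r\ell$ entries are deleted in each row. The first step is determined by the signs of at most $qn^{2r}$ differences of squared determinants, which have degree $2r$ in the $r|I|$ coordinates of $\xi$. Fix its outcome. Each $f_{Ql}$ is then a vector of polynomials of degree $r-1$ divided by a nonzero determinant of degree $r$. After clearing denominators, the second step is determined by the signs of at most $n(qr)^{2r}$ polynomials of degree at most $4r^2$. Two applications of (F2) give the bound on $\log|\cF|$.

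\emph{(b)} Before drawing $I$, factor $D$ through $\R^r$ and perturb the row factors slightly. This gives $x_i,b_j\in\R^r$ such that any $r$ of the $x_i$ are independent and
\[
|D_{ij}-x_i^\top b_j|\le\gamma M_{ij}/2\quad\text{for all }i,j.
\]
Take $\xi=(x_i)_{i\in I}$. Call an entry $(i,j)\in Q\in\cQ$ a \emph{violator} if $|f_{Ql}^\top x_i|>M_{ij}$ for some $l$.

We first count violators. Identify a block $Q$ in column $j$ with its set of rows. For $S\subseteq Q$ with $|S|\ge r$, call $i$ \emph{essential} for $S$ if it belongs to every $r$-subset of $S$ that maximizes the absolute determinant of the vectors $x_{i'}/M_{i'j}$. At most $r$ rows are essential for $S$, and by convention none is when $|S|<r$. If $(i,j)$ is a violator, then substituting $i$ for one chosen row strictly increases the absolute determinant. So $i$ is essential for $(I\cap Q)\cup\{i\}$. This last event is independent of whether $i\in I$, and hence
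\[
\sum_{i\in Q}\Pr\big(i\text{ is essential for }(I\cap Q)\cup\{i\}\big)
=\frac1p\sum_{i\in Q}\Pr\big(i\in I,\ i\text{ is essential for }I\cap Q\big)\le\frac rp .
\]
The expected number of violators is thus at most $qr/p$. The number $R$ of rows with at least $\ell$ violators satisfies $\E R\le qr/(p\ell)$.

Now let row $i$ have fewer than $\ell$ violators, and let $(i,j)\in Q$ survive. All $\ell$ deletion steps took place in this row, and they deleted disjoint sets. One of them therefore deleted no violator. Each of the $r$ vectors chosen at that step has inner product at most $1$ in absolute value with $x_i$. The vectors $f_{Ql}/M_{ij}$ were candidates at that step, so (F3) gives $|f_{Ql}^\top x_i|\le rM_{ij}$ for all $l$. The hypothesis on $\cQ$ gives $|x_{i_l}^\top b_j|\le\frac32\gamma M_{i_lj}$. By \eqref{eq:dual},
\[
|x_i^\top b_j|\le\sum_{l=1}^r|f_{Ql}^\top x_i|\,\frac{|x_{i_l}^\top b_j|}{M_{i_lj}}\le\frac32r^2\gamma M_{ij}.
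\]
Hence $|D_{ij}|\le2r^2\gamma M_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Put
\[
r=2k,\qquad T=\lceil4\Lambda\rceil,\qquad\beta=\frac\delta{5T},\qquad s=\Big\lceil\frac{200r^2}\beta\Big\rceil,\qquad N_0=20rn+4sd .
\]
Let $U$ be the set of unresolved entries, initially all of them. We perform $T$ rounds, stopping early if $|U|\le N_0$. We then read all entries left in $U$ and copy them into $\hat Y$. A round has four steps, and all probabilities are conditional on the earlier rounds.

\emph{Step 1: form blocks.} Let $h=\lfloor|U|/(2d)\rfloor$. Split the unresolved entries of each column into blocks of exactly $h$ entries, leaving fewer than $h$ over. Let $F$ be the union of the blocks and $q=|F|/h$ their number. Then $|F|\ge|U|/2$, $q\le4d$ and $2s\le h\le n$. Put
\[
p=\frac sh,\qquad\ell=\Big\lfloor\frac{|F|}{10rn}\Big\rfloor\ge\frac{|F|}{20rn}.
\]

\emph{Step 2: fit.} Read $N_1$ independent uniform entries of $F$. Choose a positive matrix $M$ of rank at most $k$ with $M_{ij}\approx_\eta Y_{ij}$ on all of them. Such a matrix exists, because $A$ is one. Call an entry a \emph{misfit} if this relation fails there.

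The set of misfits of a rank-$k$ matrix is determined by the signs of $2nd$ quadratic polynomials in its $k(n+d)$ factor coordinates. By (F2) there are $\exp(O(k(n+d)\Lambda))$ such sets. One that contains more than $|F|/(200s)$ entries of $F$ avoids the sample with probability at most $e^{-N_1/(200s)}$. For a suitable $N_1=O(k(n+d)\Lambda s)$, the matrix $M$ therefore has at most $|F|/(200s)$ misfits in $F$ with probability at least $0.9$.

\emph{Step 3: screen blocks.} Let $I$ contain each row independently with probability $p$, and read the entries of $F$ in these rows. Let $\cQ$ consist of the blocks that have at least $r$ entries in rows of $I$, none of them a misfit.

The number of such entries in a block has mean $s\ge2r$ and variance at most $s$. It is below $r$ with probability at most $4/s\le1/200$. If Step 2 succeeded, the expected number of misfits in $F$ in rows of $I$ is at most $p|F|/(200s)=q/200$. So the expected number of excluded blocks is at most $q/100$, and $|\cQ|\ge0.9q$ with probability at least $0.9$.

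\emph{Step 4: select a container.} Let $\cF$ be the family of Lemma~\ref{lem:cont}. Say that a set $\sigma$ \emph{spoils} row $i$ if $M_{ij}\approx_{50k^2\eta}Y_{ij}$ fails for some $(i,j)\in\sigma$. Draw
\[
t=\big\lceil8\beta^{-1}\log(|\cF|/\beta)\big\rceil
\]
independent uniform rows and read their entries in $F$. If some $\sigma\in\cF$ spoils at most $2\beta t$ of the draws, accept one such $\sigma$, set $\hat Y=M$ on it, and remove it from $U$. Otherwise leave $U$ unchanged.

\emph{Correctness.} By the Chernoff bound, a set that spoils more than $4\beta n$ rows passes the test with probability at most $e^{-\beta t/2}$. The probability that any such member of $\cF$ passes is at most $\beta$. This holds whether or not Steps 2 and 3 succeeded. Each round thus spoils at most $5\beta n$ rows in expectation, and all rounds together spoil at most $\delta n$.

\emph{Progress.} The matrix $D=A-M$ has rank at most $r$ and is fixed before $I$ is drawn. On an entry that is not a misfit, $A_{ij}\approx_{2\eta}M_{ij}$, so $|D_{ij}|\le3\eta M_{ij}$. Apply Lemma~\ref{lem:cont}(b) with $\gamma=3\eta$. Some $\sigma\in\cF$ satisfies $|D_{ij}|\le24k^2\eta M_{ij}\le M_{ij}/2$ outside $R$ rows. This inequality implies $M_{ij}\approx_{48k^2\eta}A_{ij}$, so $\sigma$ spoils at most $R$ rows. Moreover
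\[
\E R\le\frac{qr}{p\ell}=\frac{r|F|}{s\ell}\le\frac{20r^2n}s\le\frac{\beta n}{10}.
\]
Thus $R\le\beta n$ with probability at least $0.9$. In that case $\sigma$ passes the test with probability at least $1-e^{-\beta t/3}\ge0.9$.

Adding the four failure probabilities, with probability at least $0.6$ we have $|\cQ|\ge0.9q$ and some set is accepted. By Lemma~\ref{lem:cont}(a), any accepted set then has at least $0.9|F|-r\ell n\ge0.8|F|\ge0.4|U|$ entries. The expectation of $|U|\mathbf 1\{|U|>N_0\}$ therefore shrinks by a factor $0.76$ in each round. Since $nd\,(0.76)^T\le1$, the final reading costs at most $N_0+1$ in expectation.

\emph{Number of reads.} In one round, Step 2 reads $O(k(n+d)\Lambda s)$ entries. Step 3 reads $p|F|=sq\le4sd$ in expectation. By Lemma~\ref{lem:cont}(a) and $\E|I|=pn\ge1$, we have $\E t=O(\beta^{-1}k^2\Lambda pn)$. A uniform row has $|F|/n$ entries of $F$ on average, so Step 4 reads
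\[
O(\beta^{-1}k^2\Lambda\,p|F|)=O(\beta^{-1}k^2\Lambda sd)
\]
entries in expectation. Multiply by $T=O(\Lambda)$ and use $\beta^{-1}=O(\Lambda/\delta)$ and $s=O(k^2\Lambda/\delta)$ to obtain the stated bound.
\end{proof}

\begin{lemma}
\label{lem:vc}
Fix $\eta>0$. For a subspace $W\subseteq\R^d$, let $H_W$ be the set of vectors that are $\eta$-close to $W$. For $n$ independent draws from any law $P$ on $\R^d_{>0}$,
\[
\E\sup_{\dim W\le k}|P_n(H_W)-P(H_W)|=O\Big(\sqrt{dk^2\log(2nd)/n}\Big).
\]
\end{lemma}

\begin{proof}
Let $W$ be the column space of $B\in\R^{d\times k}$. Then $c\in H_W$ exactly when the system $Bx\le e^\eta c$, $-Bx\le-e^{-\eta}c$ is feasible. By Farkas' lemma, it is infeasible exactly when some minimal dependent set of coefficient rows has a positive linear dependence whose pairing with the right side is negative. By Cramer's rule, this is determined by the signs of the minors of the $2d\times(k+1)$ augmented matrix. There are at most $(4d+2)^{k+1}$ minors, each of degree at most $k$ in $B$. By (F2), the sets $H_W$ cut out $\exp(O(dk^2\log(2nd)))$ subsets of any $n$ points. Apply (F5).
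\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Let $V$ be the unknown subspace. Put $\eta_0=a_0\eps/(204k^{5/2})$ and $\eta_1=102k^2\eta_0$, so that $2\eta_1=a_0\eps/\sqrt k$. Draw $n=O(dk^2\delta^{-2}\log(d/\delta))$ instances $c^{(1)},\dots,c^{(n)}$, with the constant large enough that the expectation in Lemma~\ref{lem:vc} is at most $\delta/5$. Then $\Lambda=\log(nd/\delta)=O(\log(d/\delta))$.

Let $Y_{ij}$ be the estimate of $c^{(i)}_j$ that (F1) gives from $O(\Lambda/\eta_0^2)$ samples. It is computed only when the entry is first read. With probability at least $1-\delta/(5nd)$, all entries satisfy $Y_{ij}\approx_{\eta_0}c^{(i)}_j$. On this event $Y\approx_{2\eta_0}A$ for a matrix $A$ with rows in $V$. Run the algorithm of Theorem~\ref{thm:rows} with parameters $2\eta_0$ and $\delta/5$, returning an arbitrary output if a fit does not exist. The exceptional event adds at most one distinct entry to the expected number read.

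Condition on the good event, and let $R$ be the number of rows that the algorithm gets wrong, so $\E R\le\delta n/5$. Every other row $\hat Y_i$ satisfies $\hat Y_i\approx_{\eta_1}c^{(i)}$ and is $\eta_1$-close to $V$. Choose $\hat V$ of dimension at most $k$ to maximize the number of rows of $\hat Y$ that are $\eta_1$-close to it. This number is at least $n-R$. Hence all but $2R$ of the true training vectors are $2\eta_1$-close to $\hat V$.

By Lemma~\ref{lem:vc}, a fresh instance fails to be $2\eta_1$-close to $\hat V$ with overall probability at most $\delta/5+2\delta/5+\delta/5$. When it is close, Theorem~\ref{thm:known} applies, and we run it with failure probability $\delta/5$. Lemma~\ref{lem:regret} gives the regret bound.

Training reads $O(dk^5\Lambda^4/\delta^3)$ entries in expectation, and each takes $O(k^5\Lambda/\eps^2)$ samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
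We use two-point noise. Given a cost $c$ and a \emph{reference} $\bar c$ with $|c/\bar c-1|\le1/8$, a sample equals $\frac54\bar c$ with probability $\frac12+2(c/\bar c-1)$, and $\frac34\bar c$ otherwise. This noise is unbiased and bounded. For two costs $c,c'$ with the same reference, the Kullback--Leibler divergence is at most $22(c-c')^2/\bar c^2$, by the $\chi^2$ bound.

For (a) we give one example for each term and take the harder one. Both graphs consist of $g$ bundles in series, each with $2^h$ parallel edges. Each bundle has its own independent uniform hidden string $\theta$.

\emph{(a), first term.} Let $g=\lfloor k/3\rfloor$ and $h=\lfloor\log_2(d/g)\rfloor$. Then $h\ge3$ and $gh=\Omega(k\log d)$. Index the edges of a bundle by $u\in\{0,1\}^h$. For a small $\gamma>0$ put
\[
t_u=\sum_{l=1}^hu_l\gamma^l,\qquad c_u=(t_u-t_\theta)^2+\gamma^{2h+2}.
\]
The costs of a bundle lie in the span of $1,t_u,t_u^2$, so the total dimension is at most $k$. Let $l$ be the first position at which $u$ and $\theta$ differ, with $l=h+1$ if $u=\theta$. Then $c_u=\gamma^{2l}(1+O(\gamma))$, and we use the reference $\gamma^{2l}$.

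We may assume $m\le gh$. Choose $\gamma$ so small that success requires $u=\theta$ in every bundle, and that replacing all sample probabilities by $1/2$ changes the success probability by at most $0.05$. After this replacement a sample reveals only $l$. At any time the method knows a prefix of each hidden string, and the other bits are uniform. A sample extends one prefix by at most two bits in conditional expectation. Count the returned path as $g$ more samples. Success then makes all $gh$ bits known, so $0.7gh\le2(m+g)$. Since $h\ge3$, this gives $m\ge gh/60$.

\emph{(a), second term.} Let $h=\min\{k-1,\lfloor\log_2(d/k)\rfloor\}$, $g=\lfloor(k-1)/h\rfloor$ and $\tau=10\eps$. For $u,\theta\in\{\pm1\}^h$ put $c_u=1-\tau u^\top\theta/h$, with reference $1$. The dimension is at most $gh+1\le k$. A path that gets a fraction $\phi$ of the $gh$ hidden bits wrong has relative regret at least $2\tau\phi$. Success with probability $3/4$ thus gives $\E\phi\le1/20+1/4=0.3$.

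Flipping one hidden bit changes only the costs in its bundle, each by $2\tau/h$. By the chain rule, the divergence between the two transcripts, averaged over the hidden strings and the bit, is at most $88\tau^2m/(gh^2)$. The two-point testing bound, Pinsker's inequality and Jensen's inequality give
\[
\E\phi\ge\frac12\Big(1-\sqrt{44\tau^2m/(gh^2)}\Big).
\]
Hence $m=\Omega(gh^2/\eps^2)=\Omega(k\min\{k,\log d\}/\eps^2)$.

\emph{(b)} Take parallel edges $0,\dots,d-1$, with $\theta$ uniform on $\{1,\dots,d-1\}$ and an independent uniform sign $\zeta$. Put
\[
c_0=1,\qquad c_j=\bar c_j+3\eps\zeta,\qquad\bar c_j=(j-\theta)^2+1\quad(j\ge1),
\]
with references $\bar c_j$ and no noise on edge $0$. Listing edge $0$ first, these vectors lie in the span of $(1,(j^2)_j)$, $(0,(j)_j)$ and $(0,(1)_j)$. A successful method chooses edge $0$ exactly when $\zeta=1$, so it identifies $\zeta$.

Let $m_j$ be the expected number of samples of edge $j$. It does not depend on $\theta$. Given $\theta$, the divergence between the two signs is $O(\eps^2)\sum_jm_j/\bar c_j^2$. For every $j$ we have $\sum_\theta\bar c_j^{-2}=O(1)$, so the average divergence is $O(\eps^2m/d)$. By Pinsker's and Jensen's inequalities, success with probability $3/4$ requires $m=\Omega(d/\eps^2)$.

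\emph{(c)} Take $d$ parallel edges without noise. One uniformly random edge $\theta$ costs $1-2\eps$, and all others cost $1$. Success means returning $\theta$, which has probability at most $(m+1)/d$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_d\in\R^{k-1}$ with $|u_j^\top u_l|\le\sqrt{8\log d/(k-1)}$ for $j\ne l$. The vectors $(1-2\eps u_j^\top u_\theta)_j$ lie in one subspace of dimension at most $k$, and they approximate the costs within the stated tolerance.

For the last claim, let $P$ be the point mass at one of these cost vectors, with $\theta$ uniform and unknown. Suppose the expected total number of samples is $m$. By Markov's inequality, the method succeeds within $8m$ samples with probability at least $5/8$. Hence $8m+1\ge5d/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Put $\eta_0=a_0\eps/(3\sqrt k)$ and $s=200k$. By (F1), estimate all entries of $n$ training instances within $\approx_{\eta_0}$, with total failure probability $\delta/3$. For each set $S$ of at most $s+1$ edges, find $B_S\in\R^{|S|\times k}$ such that every estimated row, restricted to $S$, is $2\eta_0$-close to the column space of $B_S$. The true subspace provides such a matrix.

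As in Lemma~\ref{lem:vc}, this condition is determined by the signs of $n\,k^{O(k)}2^{O(k)}$ polynomials of degree at most $k$ in $O(k^2)$ variables. For a fixed degree and number of variables, a point in every realizable sign pattern can be computed with polynomially many operations \cite[Ch.~13]{bpr}. So $B_S$ can be found in polynomial time for fixed $k$.

Apply Lemma~\ref{lem:vc} in each $\R^S$ and take a union bound over $S$. For $n=(d/\delta)^{O(k)}$, a fresh instance is $3\eta_0$-close to the column space of $B_S$ on every $S$, except with further probability $\delta/3$.

Now run the first procedure of Theorem~\ref{thm:known} with failure probability $\delta/3$. To predict edge $j$ in a round, use the rows of $B_S$ with $S=\{j,j_1,\dots,j_s\}$. The accuracy argument uses only the coordinates in $S$. The set $S$ is a symmetric function of the $s+1$ draws, so the exchangeability argument also holds unchanged. This gives $\hat c\approx_\eps c$ with the stated number of samples.
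\end{proof}

\end{document}
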